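\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof That the Wake-Up Ratio\\ of the Euclidean Plane Is at Most 4.3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Freeze-Tag Problem (FTP), one active robot has to wake up a finite set of asleep robots. Active robots move at unit speed, and every robot they reach becomes active. The wake-up ratio is the worst-case time needed when the first robot starts at the center of a unit ball containing all the others. Alipour, Ahadi and Baghestani gave the upper bound $4.31$ for $(\mathbb{R}^2,\ell_2)$ by comparing more than ten strategies in a computer search. We give a short, self-contained proof of the bound $4.3$ that needs no computer. It consists of one inductive lemma, two strategies, and the maximization of four quadratics in one variable. We also shorten their argument in $\mathbb{R}^3$, which lowers their bounds from $12$ to $11$ for $\ell_1$ and from $12.76$ to $12.07$ for $\ell_2$.
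\end{abstract}

\section{Introduction}

The Freeze-Tag Problem (FTP) of Arkin et al.~\cite{ABFMS} asks how fast one active robot can wake up $n$ asleep robots. An asleep robot stays in place until an active one reaches it, and from then on it can help. Active robots move at unit speed. The makespan of a schedule is the time at which the last robot is activated.

We consider the geometric version, in which the robots are points of $(\mathbb{R}^d,\ell_p)$. The active robot starts at the origin $O$, and the asleep robots lie in the unit ball. The wake-up ratio $\gamma_{d,p}$ is the supremum of the optimal makespan over all such finite instances. By scaling, robots within distance $R$ of the active one can be woken up in time $\gamma_{d,p}R$.

\subsection{Related Work}

Yazdi et al.~\cite{YBMK} proved $\gamma_{2,2}\le 5+2\sqrt2+\sqrt5$. Bonichon, Casteigts, Gavoille and Hanusse~\cite{BCGH} showed that $\gamma_{2,1}=5$ and $1+2\sqrt2\le\gamma_{2,2}\le5\sqrt2$, and conjectured that this lower bound is tight. The upper bound was lowered to $5.42$ by Alipour, Baghestani, Mirzaei and Sahraei~\cite{ABMS}, and to about $4.62$ by Bonichon, Gavoille, Hanusse and Odak~\cite{BGHO}. Both papers sweep a sector of a ring, called a crown, and cut it into two thinner crowns whenever a robot is activated.

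Alipour, Ahadi and Baghestani~\cite{AAB} reached $4.31$. This is the best bound we know of, and it is the one listed in the 2026 paper~\cite{Return}. Their proof takes the crown estimates of~\cite{BGHO} and builds more than ten strategies from them. A program evaluates these strategies on a fine grid of positions of the three robots nearest to $O$, together with one more angle, and the discretization error is bounded separately. The same paper bounds $\gamma_{3,1}$ and $\gamma_{3,2}$.

\subsection{Our Contribution}

In Section~\ref{plane} we prove $\gamma_{2,2}\le4.3$ by hand, without relying on any earlier result. Several ideas are borrowed. The crown sweep comes from~\cite{ABMS,BGHO}, and a crown estimate in which the cost of the width falls as the angle grows comes from~\cite{BGHO}. Moving the first two robots outward at no cost appears in~\cite{ABMS}. Choosing between two and four crowns according to whether a sector is empty is one of the strategies of~\cite{AAB}.

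Two changes make the other strategies and the computer search unnecessary. First, we estimate the inner and the outer corner of a crown in one simultaneous induction. For a crown of outer radius $1$, angle $\pi$ and width $w$, this reduces the time for two robots at an outer corner from about $\pi+0.93w$ to $\pi+0.7w$. Second, we test for emptiness a sector \emph{around} the first robot, rather than opposite to it, and we make its angle proportional to the width of the ring. All our time bounds then depend on this width alone.

In Section~\ref{space} we remove one phase from the three-dimensional algorithm of~\cite{AAB}. Table~\ref{results} lists the resulting bounds.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|l|}
\hline
Space & Bound in \cite{AAB} & Bound proved here\\
\hline
$(\mathbb{R}^2,\ell_2)$ & $4.31$ & $4.3$ (Theorem~\ref{main})\\
$(\mathbb{R}^3,\ell_1)$ & $12$ & $11$ (Theorem~\ref{three})\\
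$(\mathbb{R}^3,\ell_2)$ & $12.76$ & $12.07$ (Theorem~\ref{three})\\
\hline
\end{tabular}
\caption{Upper bounds on the wake-up ratio.}
\label{results}
\end{table}

\section{FTP in $(\mathbb{R}^2,\ell_2)$}\label{plane}

\begin{theorem}\label{main}
One active robot at the center of the Euclidean unit disk can activate any finite set of robots in the disk within time $4.3$. That is, $\gamma_{2,2}\le4.3$.
\end{theorem}

Let $p_0$ be the active robot, and let $p_1,\dots,p_n$ be the asleep robots in order of nondecreasing distance from $O$. We may assume $n\ge2$. We identify a robot with its initial position and fix polar coordinates for it; a robot at $O$ gets an arbitrary polar angle. The circle of radius $\rho$ about $O$ is denoted by $C(\rho)$.

A \emph{crown} with radii $0\le a\le b$ and angle $\Theta\in[0,\pi]$ consists of the points whose radius lies in $[a,b]$ and whose polar angle lies in a given closed interval of length $\Theta$. Its \emph{width} is $b-a$. Its \emph{sides} are the two radial segments that bound it. Each side has an \emph{inner corner} on $C(a)$ and an \emph{outer corner} on $C(b)$. When a region is divided into crowns, each asleep robot is assigned to exactly one crown containing it. To \emph{activate} a crown is to activate the robots assigned to it.

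\subsection{Algorithms}

Let $f$ and $g$ be the functions on $[0,\pi]$ that are affine on $[0,1]$ and on $[1,\pi]$ and take the following values:
\[
\begin{array}{c|ccc}
\Theta & 0 & 1 & \pi\\ \hline
f(\Theta) & 5/3 & 7/6 & 7/10\\
g(\Theta) & 5/3 & 4/3 & 11/10
\end{array}
\]
Both are convex, all their slopes lie in $[-\frac12,0]$, and $f\le g\le f+1$. Both algorithms use the next lemma, which is proved in Appendix~A.

\begin{lemma}\label{crown}
Consider a crown with radii $a\le b$, width $w=b-a$ and angle $\Theta\le\pi$, containing finitely many asleep robots.
\begin{enumerate}
\item[(i)] One active robot on a side, at radius $\rho$, can activate it within time
\[
b\Theta+\max\{\,b-\rho+f(\Theta)w,\ \ \rho-a+g(\Theta)w\,\}.
\]
This is always at most $b\Theta+(1+g(\Theta))w$, and at an inner corner it equals $b\Theta+(1+f(\Theta))w$.
\item[(ii)] Two active robots at the same corner can activate it within time $b\Theta+f(\Theta)w$ if the corner is outer, and within time $b\Theta+g(\Theta)w$ if it is inner.
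\end{enumerate}
\end{lemma}

For the rest of this section, put
\[
r=\|p_2\|,\qquad w=1-r .
\]
The two algorithms begin in the same way. Robot $p_0$ moves along the ray through $p_1$ and activates $p_1$, and both continue along the ray to the point $s$ on $C(r)$. They arrive at time $r$. Rotate the coordinates so that $s$ has polar angle $0$. The remaining robots lie in the ring between $C(r)$ and $C(1)$, and $p_2$ lies on $C(r)$. See Figure~\ref{fig}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=2.2,>=stealth]
\begin{scope}
\fill[gray!25] (-28.6:0.5) arc (-28.6:28.6:0.5) -- (28.6:1) arc (28.6:-28.6:1) -- cycle;
\draw (0,0) circle (1);
\draw[dashed] (0,0) circle (0.5);
\foreach \x in {28.6,-28.6,180} {\draw (\x:0.5) -- (\x:1);}
\draw[->,very thick] (0:0.5) arc (0:28.6:0.5);
\draw[->,very thick] (0:0.5) arc (0:-28.6:0.5);
\draw[->,blue] (34:0.75) arc (34:174:0.75);
\draw[->,blue] (-34:0.75) arc (-34:-174:0.75);
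\fill (0,0) circle (0.015) node[above] {$O$};
\fill (0:0.5) circle (0.02) node[left] {$s$};
\end{scope}
\begin{scope}[shift={(2.7,0)}]
\draw (0,0) circle (1);
\draw[dashed] (0,0) circle (0.5);
\foreach \x in {20,200,136.4,263.6} {\draw (\x:0.5) -- (\x:1);}
\draw[->,very thick] (0:0.5) -- (20:0.92);
\draw[->,very thick] (0:0.5) -- (-65:0.5);
\draw[->,very thick] (-65:0.5) -- (200:0.5);
\draw[->,blue] (27:0.75) arc (27:131:0.75);
\draw[->,blue] (6:0.75) arc (6:-91:0.75);
\draw[->,blue] (195:0.75) arc (195:142:0.75);
\draw[->,blue] (205:0.75) arc (205:258:0.75);
\fill (0,0) circle (0.015) node[above] {$O$};
\fill (0:0.5) circle (0.02) node[left] {$s$};
\fill (20:0.92) circle (0.02) node[above] {$q$};
\fill (-65:0.5) circle (0.02) node[below] {$p_2$};
\fill (200:0.5) circle (0.02) node[above right] {$t$};
\end{scope}
\end{tikzpicture}
\caption{The two-crowns algorithm (left; the shaded region contains none of $p_3,\dots,p_n$) and the four-crowns algorithm (right). Thin arrows show the direction in which each crown is swept.}
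\label{fig}
\end{figure}

\subsection*{Two-Crowns Algorithm}

Suppose that none of $p_3,\dots,p_n$ has polar angle in $(-w,w)$. The two robots at $s$ walk along $C(r)$ in opposite directions, each through the angle $w$. If the polar angle of $p_2$ lies in $(-w,w)$, then $p_2$ is activated on the way. Each of the two robots now stands at an inner corner of a crown of width $w$ and angle $\pi-w$, and these two crowns contain all robots that are still asleep. By Lemma~\ref{crown}(i), the makespan is at most
\begin{equation}\label{T0}
T_s=r+rw+(\pi-w)+\bigl(1+f(\pi-w)\bigr)w=1+\pi+w\bigl(f(\pi-w)-w\bigr).
\end{equation}

\subsection*{Four-Crowns Algorithm}

Suppose that some $q\in\{p_3,\dots,p_n\}$ has polar angle $\theta\in(-w,w)$. Let $t$ be the point of $C(r)$ with polar angle $\theta+\pi$, and put
\[
\beta=2.22\,w .
\]
Divide the ring into four crowns of width $w$: two of angle $\pi-\beta$ that share a side through $q$, and two of angle $\beta$ that share a side through $t$.

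One robot goes straight from $s$ to $q$. It and $q$ then each activate one crown of angle $\pi-\beta$. We have
\[
\|s-q\|^2=(\|q\|-r)^2+4r\|q\|\sin^2(\theta/2)\le w^2+rw^2\le w^2(1+r/2)^2 .
\]
By Lemma~\ref{crown}(i), and since $1+r/2=1.5-0.5w$, these two crowns are activated by time
\begin{align}
T_q&=r+w(1+r/2)+(\pi-\beta)+\bigl(1+g(\pi-\beta)\bigr)w\notag\\
&=1+\pi+w\bigl(g(\pi-\beta)-0.72-0.5w\bigr).\label{Tq}
\end{align}

The other robot goes straight from $s$ to $p_2$. It and $p_2$ go straight to $t$, which is an inner corner of both crowns of angle $\beta$, and each activates one of them. The point $p_2$ lies on one of the two arcs of $C(r)$ between $s$ and $t$, and both arcs have angle at most $\pi+w$. A chord subtending an angle $\alpha$ has length $2r\sin(\alpha/2)$. So the concavity of the sine on $[0,\pi]$, followed by its tangent bound at $\pi/4$, gives
\[
\|s-p_2\|+\|p_2-t\|\le4r\sin\frac{\pi+w}{4}\le r\Bigl(2\sqrt2+\frac{w}{\sqrt2}\Bigr)\le r(2.83+0.71w).
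\]
By Lemma~\ref{crown}(i), these two crowns are activated by time
\begin{align}
T_t&=r+r(2.83+0.71w)+\beta+\bigl(1+f(\beta)\bigr)w\notag\\
&=3.83+w\bigl(f(\beta)+0.1-0.71w\bigr).\label{Tt}
\end{align}

\subsection{The Main Algorithm}

Every instance satisfies the assumption of one of the two algorithms, and we run that one.

\begin{proof}[Proof of Theorem~\ref{main}]
It remains to show that $T_s,T_q,T_t\le4.3$ for all $w\in[0,1]$. We use $1+\pi<4.142$ and the inequality $w(A-Bw)\le A^2/(4B)$ for $B>0$. On $[1,\pi]$ the slope of $f$ is $-\sigma$, where $\sigma=7/(15(\pi-1))$ lies between $0.217$ and $0.218$.

Since $f(\pi-w)=0.7+\sigma w\le0.7+0.22w$, equation~\eqref{T0} gives
\[
T_s\le1+\pi+w(0.7-0.78w)<4.142+0.158=4.3 .
\]

We have $g(\pi)=1.1$ and $g(\pi-2.22)\le g(0.92)=1.36$. By convexity, $g(\pi-\beta)\le1.1+0.26w$, and \eqref{Tq} gives
\[
T_q\le1+\pi+w(0.38-0.24w)<4.142+0.151<4.3 .
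\]

If $\beta\le1$, then $f(\beta)=\frac53-\frac\beta2\le1.67-1.11w$. If $\beta\ge1$, then $f(\beta)=\frac76+\sigma-\sigma\beta\le1.39-0.48w$. Hence \eqref{Tt} gives
\[
T_t\le3.83+\max\{w(1.77-1.82w),\ w(1.49-1.19w)\}<3.83+0.47=4.3 .\qedhere
\]
\end{proof}

\section{FTP in $\mathbb{R}^3$}\label{space}

The algorithm of~\cite{AAB} sweeps the more populated half of the ball by height while halving horizontal cells, in the manner of~\cite{YBMK}. It then matches the activated robots to those in the other half. We keep the same cells, but sweep the whole ball once from bottom to top.

Let $\mathcal S$ be the square $\{|x|+|y|\le1\}$ for $\ell_1$ and the square $[-1,1]^2$ for $\ell_2$. It contains the projection of the unit ball to the plane $z=0$. Let $\mathcal Q_0=\{\mathcal S\}$, and obtain $\mathcal Q_{i+1}$ by cutting each cell of $\mathcal Q_i$ into two equal rectangles, perpendicularly to a longest side. Initially $p_0$ is in charge of $\mathcal S$ and of all asleep robots. A robot in charge of a cell moves to a lowest asleep robot assigned to it, if there is one. The two robots then each take one half of the cell, together with the assigned robots that project into that half. Ties are broken arbitrarily.

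Let $O,q_1,\dots,q_m$ be a chain of successive activations. The first step has length at most $1$. From $q_1$ on, the height never decreases, so the vertical displacements add up to at most $2$. The projections of $q_i$ and $q_{i+1}$ lie in a common cell of $\mathcal Q_{i-1}$.

For $\ell_1$, the cell diameters are $2,2,1,1,\frac12,\frac12,\dots$, so the horizontal displacements after $q_1$ add up to at most $8$. For $\ell_2$, the first two of them are at most $2$ each, because all projections lie in the unit disk. The later ones are at most $\sqrt2,\frac{\sqrt5}2,\frac{\sqrt2}2,\frac{\sqrt5}4,\dots$, with sum $2\sqrt2+\sqrt5$. Adding the first step and the vertical and horizontal displacements proves the following.

\begin{theorem}\label{three}
$\gamma_{3,1}\le11$ and $\gamma_{3,2}\le7+2\sqrt2+\sqrt5<12.07$.
\end{theorem}

\section*{Appendix}
\section*{A: Proof of Lemma~\ref{crown}}

Write $f$ and $g$ for $f(\Theta)$ and $g(\Theta)$. These functions were chosen so that, for all $\Theta\in[0,\pi]$,
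\begin{equation}\label{fg}
(1+g)^2\le f\,(1+2g+\Theta)\qquad\text{and}\qquad f^2\le(g-1)(1+2f+\Theta).
\end{equation}
Indeed, on each of $[0,1]$ and $[1,\pi]$ the left sides are convex. Each right side is the product of a nonincreasing and a nondecreasing affine function, so it is concave. It therefore suffices to check the endpoints, where the inequalities read
\[
\begin{array}{c|ccc}
 & \Theta=0 & \Theta=1 & \Theta=\pi\\ \hline
\text{first} & 64/9\le65/9 & 49/9\le49/9 & 4.41\le0.7\,(3.2+\pi)\\
\text{second} & 25/9\le26/9 & 49/36\le52/36 & 0.49\le0.1\,(2.4+\pi)
\end{array}
\]

We prove (i) and (ii) together, for all crowns, by induction on the number $k$ of asleep robots. Both are trivial for $k=0$. For $k\ge1$ we deduce (i) from (ii) for $k-1$ robots, and then (ii) from (i) for at most $k$ robots.

\paragraph{One robot.}
The two terms of the maximum in (i) are equal when $\rho$ is
\[
m=\tfrac12(a+b)-\tfrac12(g-f)w .
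\]
Since $0\le g-f\le1$, we have $a\le m\le b-w/2$. The maximum at $\rho$ exceeds its value at $m$ by exactly $|\rho-m|$, which is the time needed to walk along the side to radius $m$. So we may assume $\rho=m$.

The robot follows $C(m)$ until it reaches the first radial segment of the crown that contains an asleep robot. Let $\alpha\in[0,\Theta]$ be the angle covered. It walks along this segment to that robot, and both continue in the same direction to the end of the segment. (If that robot is at radius $m$, either direction will do.) They now stand at a corner of a crown of angle $\Theta-\alpha$ containing the other $k-1$ robots, so (ii) applies. If the corner is outer, the total time is at most
\[
m\alpha+(b-m)+b(\Theta-\alpha)+f(\Theta-\alpha)w\ \le\ b\Theta+(b-m)+f(\Theta)w ,
\]
because $m\le b-w/2$ and $f(\Theta-\alpha)\le f(\Theta)+\alpha/2$. If the corner is inner, the same computation with $g$ gives $b\Theta+(m-a)+g(\Theta)w$. This proves (i).

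\paragraph{Two robots.}
For some $\delta\in[0,1]$, cut the crown along $C(b-\delta w)$ into an outer crown of width $\delta w$ and an inner crown of width $(1-\delta)w$. Each robot activates one of them using (i).

If the robots start at an outer corner, one of them first walks $\delta w$ to the outer corner of the inner crown. The outer and the inner crown are activated within times
\begin{gather*}
b\Theta+(1+g)\delta w,\\
\delta w+(b-\delta w)\Theta+(1+g)(1-\delta)w=b\Theta+\bigl(1+g-\delta(g+\Theta)\bigr)w ,
\end{gather*}
respectively. Take $\delta=f/(1+g)\in[0,1]$. The first time equals $b\Theta+fw$. The second is at most $b\Theta+fw$ by the first inequality in~\eqref{fg}.

If the robots start at an inner corner, one of them first walks $(1-\delta)w$ to the inner corner of the outer crown. The two times are now at most
\begin{gather*}
(1-\delta)w+b\Theta+(1+f)\delta w=b\Theta+(1+f\delta)w,\\
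(b-\delta w)\Theta+(1+f)(1-\delta)w=b\Theta+\bigl(1+f-\delta(1+f+\Theta)\bigr)w .
\end{gather*}
Take $\delta=(g-1)/f\in[0,1]$. The first time equals $b\Theta+gw$. The second is at most $b\Theta+gw$ by the second inequality in~\eqref{fg}. This proves (ii) and completes the induction. \qed

\end{document}
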